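\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\head}[1]{\par\bigskip\noindent{\em #1}\par\nopagebreak\medskip\noindent}
\newcommand{\prf}{\par\medskip\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\begin{document}

\title{\Large\bf Positivity of Circular Ensembles of Random Matrices \\
with General Relaxation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\bf Abstract
\end{center}
\noindent
The quaternion determinant formulas of Nagao and Forrester for
Dyson's circular Brownian motion remain algebraically valid when the
relaxation rates $\gamma_k=k^2/2$ of the Fourier modes are changed.
We ask when they still describe probabilities. For unit weight and
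rates even in $k$, we call the rates admissible if the equal time
distribution is nonnegative at all times and for all matrix sizes of
a given parity. For the symmetric unitary initial condition, the
admissible rates are exactly those which are nondecreasing in $k>0$.
For the analogue of the antisymmetric hermitian initial condition
they are exactly $ck^2+c'$ with $c\geq0$. The latter answer holds for
all three initial conditions of the model if the two time
distributions must be nonnegative. For the self-dual quaternion
unitary initial condition we give partial criteria, which show that
$|k|^{\alpha}$, $\alpha>0$, is admissible if and only if
$\alpha\leq2$. The first result rests on an extension of Ptolemy's
inequality: $\Pf[\,|v_j-v_l|^2/(x_l-x_j)\,]\geq0$ for any $2n$ points
$v_j$ of a Euclidean space and any increasing real numbers $x_j$.
As an application we obtain Pfaffian point processes with any level
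repulsion exponent strictly between $0$ and $2$.

\par\bigskip\noindent
{\it PACS}: 05.40.-a; 02.50.Ey; 02.10.Yn
\par\bigskip\noindent
{\it KEYWORDS}: random matrix; quaternion determinant; Pfaffian;
Ptolemy's inequality

\newpage
\section{Introduction}
Dyson's Brownian motion model\cite{DYB} with $\beta=2$ carries any
distribution of $N$ eigenangles toward the circular unitary
ensemble\cite{DYC}. Let $\KK=\mathbb{Z}+\frac12$ for $N$ even and
$\KK=\mathbb{Z}$ for $N$ odd, and put
\begin{equation}
\Delta(\theta)=\prod_{j<l}^N 2\sin\frac{\theta_l-\theta_j}{2},
\qquad
g(\theta,\varphi;\tau)=\frac1{2\pi}\sum_{k\in\KK}
\e^{ik(\varphi-\theta)}\e^{-\gamma_k\tau}.
\label{GONE}
\end{equation}
The Green function of the model is
\begin{equation}
G(\varphi;\theta;\tau)=\frac{\e^{E_0\tau}}{N!}\,
\frac{\Delta(\theta)}{\Delta(\varphi)}\,
\det[g(\theta_j,\varphi_l;\tau)]_{j,l=1,\ldots,N},
\label{GREEN}
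\end{equation}
where $E_0=\sum_{|k|<N/2}\gamma_k$ and the relaxation rates are
$\gamma_k=k^2/2$.

Nagao and Forrester\cite{NF} wrote all the dynamical correlation
functions as quaternion determinants for three initial conditions.
When their weight function is $U=1$, as we assume throughout, these
are the following probability measures $\mu$.
\begin{enumerate}
\item[(1)] Symmetric unitary: the density is proportional to
$|\Delta|$.
\item[(2)] Self-dual quaternion unitary ($N$ even): there are $N/2$
angles, each counted twice, with density proportional to
$\prod_{j<l}|\e^{i\varphi_j}-\e^{i\varphi_l}|^4$.
\item[(3)] The analogue of antisymmetric hermitian: the angles are
those of a Haar distributed matrix in $SO(N)$.
\end{enumerate}
They pointed out that their calculation makes no use of the values of
the rates. (Their index $n$ is our $k+\frac12$ for $N$ even and our
$k$ for $N$ odd.) Each choice of rates therefore gives an exactly
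solvable model, but its distributions may take negative values. We ask
for which rates they are probabilities.

Let us formulate the question so that the convergence of (\ref{GONE})
plays no role. We assume only that the $\gamma_k$ are real and that
$\gamma_{-k}=\gamma_k$. For a set $K=\{k_1>\cdots>k_N\}\subset\KK$
define
\begin{equation}
\chi_K(\theta)=\frac{\det[\e^{ik_j\theta_l}]}
{\det[\e^{i(N+1-2j)\theta_l/2}]},\qquad
E_K=\sum_{k\in K}\gamma_k,
\label{CHI}
\end{equation}
and write $K_0=\{k\in\KK:|k|<N/2\}$, so that $\chi_{K_0}=1$. The
$\chi_K$ are the irreducible characters of $U(N)$. They form a basis
of the symmetric trigonometric polynomials and are orthonormal for the
density $\Delta^2/((2\pi)^NN!)$. If (\ref{GONE}) converges absolutely,
the Cauchy--Binet formula gives
\[
G=\frac{\Delta(\theta)^2}{(2\pi)^NN!}\sum_K\e^{-(E_K-E_0)\tau}
\chi_K(\varphi)\overline{\chi_K(\theta)}.
\]
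Thus $G$ is the kernel of the operator
\begin{equation}
T_\tau\chi_K=\e^{-(E_K-E_0)\tau}\chi_K,
\label{SEMI}
\end{equation}
and we take (\ref{SEMI}) as the definition for all rates. Adding a
constant to the rates has no effect. The equal time and two time
averages of symmetric trigonometric polynomials $f,h$ are
\begin{equation}
\mu_\tau(f)=\mu(T_\tau f),\qquad
\mu_{\tau_1,\tau_2}(f,h)=\mu_{\tau_1}(f\,T_{\tau_2-\tau_1}h).
\end{equation}
By the theorems of Stone--Weierstrass and Riesz, a linear functional
on these polynomials is given by a finite positive measure exactly
when it is nonnegative on the nonnegative ones. This property is
preserved under pointwise limits of functionals. Having fixed the
parity and the initial condition, we call the rates {\em admissible}
if $\mu_\tau$ is a probability measure for every $\tau>0$ and every
$N\geq2$ of that parity.

We now recall the related work and state our results. The static
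quaternion determinant formulas are due to Dyson\cite{DYQ}, and the
equal time formulas for $\gamma_k=k^2/2$ to Pandey and
Shukla\cite{PS}. Positivity is automatic there, because a matrix model
is given in advance. In terms of paths it follows from the formulas of
Karlin and McGregor\cite{KM} and de Bruijn\cite{DB}, an explanation
which is lost when particles can jump over each other. Other solvable
interpolations between the circular ensembles come from two component
plasmas, whose weights are positive by construction\cite{FS,SS}.
Kargin\cite{KAR} studied the general question of which quaternion
kernels define point processes. The strongest related Pfaffian
inequality known to us is a recent theorem of Johnson\cite{JOH}, which
settled a conjecture of Albouy and Moeckel: the Pfaffian with entries
$f(x_l-x_j)$ above the diagonal is positive for $x_1<\cdots<x_{2n}$
if $f$ is positive, nonincreasing and convex. The kernels which arise
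from general rates need be neither monotone nor convex, and a different
inequality is required.

In Section 2 we prove such an inequality for arbitrary points of a
Euclidean space. For four points it is equivalent to Ptolemy's
inequality, and for points in a plane it follows from an identity of
Okada\cite{OKA,IOTZ}. In Section 3 we deduce that, for the first
initial condition, {\em the rates are admissible if and only if they
are nondecreasing in $k>0$}. We also show that only $ck^2+c'$ with
$c\geq0$ is admissible for the third initial condition, and that only
these rates make all the two time distributions nonnegative. So, for
example, $\gamma_k=k^4$ gives genuine ensembles at every time when
started from symmetric unitary matrices, although $T_\tau$ is not a
Markov semigroup. For the second initial condition our answer is
complete for power laws, but not for arbitrary rates. Section 4 treats
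logarithmic rates and the limit $N\to\infty$.

\section{Positivity of Pfaffians}
We write $n=[N/2]$. For an antisymmetric $N\times N$ matrix $A$ we put
\begin{equation}
{\cal P}(A)=\Pf A\quad(N\ \mbox{even}),\qquad
{\cal P}(A)=\Pf\begin{bmatrix}A&{\bf 1}\\-{\bf 1}^T&0\end{bmatrix}
\quad(N\ \mbox{odd}),
\end{equation}
where ${\bf 1}$ is a column of ones. For $N$ odd, ${\cal P}(A)$ is
unchanged under
\begin{equation}
A_{jl}\ \longrightarrow\ A_{jl}+t_l-t_j,
\label{GAUGE}
\end{equation}
since this adds multiples of the last row and column to the others.
We shall also use the identity\cite{DB}
\begin{equation}
{\cal P}[\sgn(y_l-y_j)]=\prod_{j<l}\sgn(y_l-y_j)
\label{SIGN}
\end{equation}
for distinct real numbers $y_j$.

\subsection{An Extension of Ptolemy's Inequality}
\head{Theorem 1}
Let $x_1<\cdots<x_N$ be real numbers and let $v_1,\ldots,v_N$ be
points of a Euclidean space of any dimension. Define
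\begin{equation}
A_{jl}=\frac{|v_j-v_l|^2}{x_l-x_j}\quad(j\neq l),\qquad A_{jj}=0.
\end{equation}
Then ${\cal P}(A)\geq0$. If $N$ is even and the $v_j$ are affinely
independent, the inequality is strict.

\prf
Let $N$ be even and let the $v_j$ be affinely independent. Suppose
that $A$ is singular. An antisymmetric matrix has even rank, so the
kernel of $A$ has dimension at least two. It therefore contains a real
vector $w\neq0$ with $\sum_jw_j=0$. From $Aw=0$ and $w^TA=0$ we obtain
\begin{equation}
0=\sum_{j,l}w_jw_l(x_l-x_j)A_{jl}
=\sum_{j,l}w_jw_l|v_j-v_l|^2=-2\Bigl|\sum_jw_jv_j\Bigr|^2,
\label{VIRIAL}
\end{equation}
which contradicts affine independence. Hence $\Pf A\neq0$.

For a regular simplex with unit edges, this says that
$\Pf[1/(x_l-x_j)]$ does not vanish on the connected set
$x_1<\cdots<x_N$. It is positive there, because for $x_{2j-1}=j$ and
$x_{2j}=j+\epsilon$ it is asymptotic to $\epsilon^{-n}$ as
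$\epsilon\to0$.

Now let the $v_j$ be arbitrary. Take orthonormal vectors
$e_1,\ldots,e_N$ in new directions and put
$v_j(t)=\sqrt{1-t}\,v_j+\sqrt{t/2}\,e_j$. These points are affinely
independent for $0<t\leq1$, and form a regular simplex with unit edges
at $t=1$. So their Pfaffian is positive for $0<t\leq1$ and nonnegative
at $t=0$. This proves both assertions for $N$ even.

For $N$ odd, adjoin $x_{N+1}=R^2$ and $v_{N+1}=Re$, where $e$ is a
unit vector. As $R\to\infty$ we have $A_{j,N+1}\to1$, and the
assertion follows from the even case.
\eop

For $N=4$, write $d_{jl}=|v_j-v_l|$ and
$p=(x_2-x_1)(x_4-x_3)/((x_3-x_1)(x_4-x_2))$. Then the theorem reads
\[
\frac{d_{12}^2d_{34}^2}{p}+\frac{d_{14}^2d_{23}^2}{1-p}
\geq d_{13}^2d_{24}^2,\qquad 0<p<1.
\]
Minimizing over $p$ gives Ptolemy's inequality
$d_{12}d_{34}+d_{14}d_{23}\geq d_{13}d_{24}$. For $v_j\in\mathbb{C}$
and $N$ even, Okada's identity\cite{OKA} (equation (1.8) of
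Ref.\cite{IOTZ}) writes $\prod_{j<l}(x_l-x_j)\Pf A$ as the squared
modulus of a determinant. We need the theorem in arbitrarily high
dimension. The first equality in (\ref{VIRIAL}) is the commutator
argument familiar from the virial theorem and from inertia theorems
for matrices\cite{OS}.

Next let $a=(a_k)$ be an absolutely summable real sequence indexed by
the positive elements of $\KK$, and define
\begin{equation}
F_a(\theta)=\sum_{k>0}a_k\sin k\theta,\qquad
Q_a(\theta_1,\ldots,\theta_N)={\cal P}[F_a(\theta_l-\theta_j)].
\end{equation}
We call the angles {\em ordered} if
$-\pi<\theta_1<\cdots<\theta_N<\pi$. In the next two subsections we
show that $Q_a\geq0$ for ordered angles whenever $a$ is nonincreasing
and has finitely many nonzero terms. Summation by parts gives
\begin{equation}
F_a(\theta)=\sum_m\delta_m\sum_{0<k<m}\sin k\theta,\qquad
\delta_m=a_{m-1/2}-a_{m+1/2}\geq0,
\label{ABEL}
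\end{equation}
where $m-\frac12$ runs over the positive elements of $\KK$. We put
$q_j=\cos(\theta_j/2)>0$ and $x_j=\tan(\theta_j/2)$. The $x_j$ are
increasing, and
\begin{equation}
\sin\frac{\theta_l-\theta_j}2=q_jq_l(x_l-x_j),\qquad
\cos\frac{\theta_l-\theta_j}2=q_jq_l(1+x_jx_l).
\label{HALF}
\end{equation}

\subsection{The Case $N$ Even}
Here $m=1,2,\ldots$ and
\[
\sum_{0<k<m}\sin k\theta=\frac{1-\cos m\theta}{2\sin(\theta/2)}.
\]
Let $v_j$ be the complex vector with components
$\frac12\sqrt{\delta_m}\,\e^{im\theta_j}$, regarded as a point of a
real Euclidean space. Then (\ref{ABEL}) and (\ref{HALF}) give
\begin{equation}
F_a(\theta_l-\theta_j)=\frac1{q_jq_l}\,\frac{|v_j-v_l|^2}{x_l-x_j}.
\end{equation}
Thus $Q_a$ is the Pfaffian of Theorem 1 divided by $\prod_jq_j$, and
is nonnegative.

\subsection{The Case $N$ Odd}
Here $m=\frac32,\frac52,\ldots$ and
\[
\sum_{0<k<m}\sin k\theta
=\frac{\cos(\theta/2)-\cos m\theta}{2\sin(\theta/2)}.
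\]
Since $q_j^{-2}=1+x_j^2$, we have
\[
\left|\frac{\e^{im\theta_j}}{q_j}-\frac{\e^{im\theta_l}}{q_l}\right|^2
=(x_l-x_j)^2+2\left(1+x_jx_l-\frac{\cos m(\theta_l-\theta_j)}{q_jq_l}
\right).
\]
Let $v_j$ now have the components
$\frac12\sqrt{\delta_m}\,\e^{im\theta_j}/q_j$. Using
$\sum_m\delta_m=a_1$ we find
\begin{equation}
F_a(\theta_l-\theta_j)=\frac{|v_j-v_l|^2}{x_l-x_j}
-\frac{a_1}4(x_l-x_j).
\end{equation}
The last term is removed by (\ref{GAUGE}), and Theorem 1 again gives
$Q_a\geq0$.

\subsection{Ensembles with Monotone Coefficients}
We call $K$ symmetric if $K=-K$, and then write
$a_K=\prod_{k\in K,\,k>0}a_k$. For any real sequence $a$ with
$a_{K_0}\neq0$, summable or not, we define a linear functional by
\begin{equation}
\nu_a(\chi_K)=\begin{cases}a_K/a_{K_0},&K\ \mbox{symmetric},\\
0,&\mbox{otherwise}.\end{cases}
\label{NU}
\end{equation}
Its value on a given polynomial depends continuously on finitely many
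$a_k$.

\head{Lemma 1}
If $a$ is absolutely summable and $a_{K_0}\neq0$, then
$\int\Delta Q_a\neq0$ and
\begin{equation}
\nu_a(f)=\int f\,\Delta\,Q_a\Big/\int\Delta\,Q_a,
\end{equation}
where the integrals are over $(-\pi,\pi)^N$. In particular $\nu_a$ is
a probability measure if $Q_a\geq0$ for ordered angles.

\prf
Let ${\bf c}_k$, ${\bf s}_k$ and ${\bf z}_k$ be the vectors with
components $\cos k\theta_j$, $\sin k\theta_j$ and $\e^{ik\theta_j}$.
The matrix $[F_a(\theta_l-\theta_j)]$ corresponds to the two-form
\begin{equation}
\omega_a=\sum_{k>0}a_k\,{\bf c}_k\wedge{\bf s}_k
=\frac i2\sum_{k>0}a_k\,{\bf z}_k\wedge{\bf z}_{-k}.
\label{OMEGA}
\end{equation}
Identifying forms of top degree with numbers, we have
$Q_a=\omega_a^n/n!$ for $N$ even and
$Q_a=\omega_a^n\wedge{\bf z}_0/n!$ for $N$ odd. Expanding the power
gives one numerator of (\ref{CHI}) for each symmetric $K$. The
permutation which puts the frequencies in decreasing order is the same
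for all $K$, and the denominator of (\ref{CHI}) is a constant multiple
of $\Delta$. Hence
\[
Q_a=C_N\,\Delta\sum_{K=-K}a_K\chi_K
\]
with $C_N\neq0$. These $\chi_K$ are real, and orthonormality gives the
formula. Finally, $\Delta Q_a$ is a symmetric function and $\Delta>0$
for ordered angles.
\eop

\head{Theorem 2}
If the sequence $a$ is positive and nonincreasing, then $\nu_a$ is a
probability measure for every $N$ of the corresponding parity.

\prf
Replace $a_k$ by zero for $k>R$, where $R>N/2$. The resulting
functional is a probability measure by Sections 2.2 and 2.3 and
Lemma 1. Now let $R\to\infty$.
\eop

For $N=2$ this is the classical consequence of Fej\'er's inequality
$\sum_{0<k<m}\sin k\theta\geq0$, $0<\theta<2\pi$\cite{ZYG}. For larger
$N$ the Pfaffian is not linear in $a$, so summation by parts alone is
not enough. When $N$ is even and only one $\delta_m$ is nonzero, the
points $v_j$ lie in a plane. The case $m=N/2$ is the Pfaffian form of
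the Vandermonde determinant used in Ref.\cite{FS}.

\section{Admissible Rates}
The first two initial conditions have the form $\mu=\nu_a$, with
\begin{equation}
a_k=1/k\quad\mbox{and}\quad a_k=k,
\label{INIT}
\end{equation}
respectively. Up to constant factors these are the normalizations
$r_n(0)$ in Section 4 of Ref.\cite{NF}. To verify the first, write
$|\Delta|=\Delta\,{\cal P}[\sgn(\theta_l-\theta_j)]$ by (\ref{SIGN}).
For $|\theta|<2\pi$, the series $(2/\pi)\sum_{k>0}k^{-1}\sin k\theta$
converges boundedly to $\sgn\theta$ if $N$ is even, and to
$\sgn\theta-\theta/\pi$ if $N$ is odd. The claim follows from
(\ref{GAUGE}) and from Lemma 1 applied to the partial sums. For the
second, the confluent form of (\ref{CHI}) and de Bruijn's
formula\cite{DB} give, with constants independent of $K$,
\[
\mu(\chi_K)\propto\int
\det[\e^{ik_j\varphi_l},\ k_j\e^{ik_j\varphi_l}]\,
\dd\varphi_1\cdots\dd\varphi_n
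\propto\Pf[(k_l-k_j)\delta_{k_j+k_l,0}].
\]
This vanishes unless $K$ is symmetric, and is then proportional to the
product of the positive elements of $K$.

In both cases it follows from (\ref{SEMI}) that
\begin{equation}
\mu_\tau=\nu_{a(\tau)},\qquad a_k(\tau)=a_k\,\e^{-2\gamma_k\tau}.
\label{FLOW}
\end{equation}

\subsection{Symmetric Unitary Initial Condition}
\head{Theorem 3}
For either parity, the rates are admissible for the first initial
condition if and only if $\gamma_{k+1}\geq\gamma_k$ for all $k>0$.

\prf
If the rates are nondecreasing, then $k^{-1}\e^{-2\gamma_k\tau}$ is
nonincreasing and Theorem 2 applies. Conversely, given $k>0$, take
$N=2k+1$, and let $K$ be obtained from $K_0$ by replacing $\pm k$ with
$\pm(k+1)$. Then
\begin{equation}
\mu_\tau(\chi_K)=\frac{a_{k+1}}{a_k}\,
\e^{-2(\gamma_{k+1}-\gamma_k)\tau}.
\label{GROW}
\end{equation}
For admissible rates this is at most $\max|\chi_K|$ for all $\tau>0$.
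Hence $\gamma_{k+1}\geq\gamma_k$.
\eop

On the real line the same positivity has an elementary meaning.

\head{Corollary}
Let $X_1,\ldots,X_N$ be independent random variables with a common
continuous distribution, whose characteristic function $\phi$ is such
that $|\phi(u)|^2/u$ is nonincreasing for $u>0$. Let $x_1<\cdots<x_N$.
Then the permutation which sorts the numbers $x_j+X_j$ is even with
probability at least $1/2$.

\prf
By (\ref{SIGN}) and independence, the mean sign of the permutation is
${\cal P}[F(x_l-x_j)]$, where $F(x)$ is the mean of
$\sgn(x+X_2-X_1)$. Put $a(u)=|\phi(u)|^2/u$. Dirichlet's integral
gives $F(x)=(2/\pi)\int_0^\infty a(u)\sin ux\,\dd u$ as an improper
integral. Since $a(u)\leq1/u$, integration by parts produces no
boundary terms, and
\[
xF(x)=\frac1\pi\int_0^\infty|\e^{iux}-1|^2\,(-\dd a(u)).
\]
Apply Theorem 1 to the points $v_j=\e^{iux_j}-1$ of $L^2(-\dd a/\pi)$.
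\eop

For Gaussian variables this is known, because the mean sign is the
probability that $N$ Brownian particles do not collide\cite{KM}. The
corollary also covers every nondegenerate stable law.

\subsection{Self-dual Quaternion Unitary Initial Condition}
Here $N$ is even and $a_k=k$ is increasing, so Theorem 2 need not
apply at small times. We supplement it by creating particles in
adjacent pairs. Let us call an absolutely summable sequence $a$
{\em good} if $Q_a\geq0$ for all even $N$ and all ordered angles.

\head{Lemma 2}
If $a$ is good, $t>0$ and $c\geq0$, then
$\tilde a_k=\e^{-tk^2}(a_k+ck)$ is good.

\prf
Fix ordered angles $\theta_j$, and let
\[
{\bf g}(\varphi)=\frac1\pi\sum_{k>0}\e^{-tk^2/2}
({\bf c}_k\cos k\varphi+{\bf s}_k\sin k\varphi)
\]
be the vector with components $g(\theta_j,\varphi;t)$ for Dyson's
rates. For these rates (\ref{GREEN}) is a transition density, so
\begin{equation}
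{\bf g}(\varphi_1)\wedge\cdots\wedge{\bf g}(\varphi_N)\geq0
\quad\mbox{for ordered }\varphi_j.
\label{KMG}
\end{equation}
Orthogonality of the trigonometric functions on $(-\pi,\pi)$ shows
that the two-form (\ref{OMEGA}) of $\tilde a$ is
$\omega'+\frac12\pi c\,\omega''$, where
\[
\omega'=\int_{\varphi_1<\varphi_2}F_a(\varphi_2-\varphi_1)\,
{\bf g}(\varphi_1)\wedge{\bf g}(\varphi_2)\,
\dd\varphi_1\dd\varphi_2,\qquad
\omega''=\int{\bf g}(\psi)\wedge{\bf g}'(\psi)\,\dd\psi.
\]
The form $(\omega')^r/r!$ is the integral of
$Q_a(\varphi_1,\ldots,\varphi_{2r})\,
{\bf g}(\varphi_1)\wedge\cdots\wedge{\bf g}(\varphi_{2r})$ over
ordered angles. By the binomial theorem, $Q_{\tilde a}$ is therefore a
sum of integrals, with nonnegative weights, of
\[
{\bf g}(\varphi_1)\wedge\cdots\wedge{\bf g}(\varphi_{2r})\wedge
\bigwedge_{j=1}^{n-r}
\bigl({\bf g}(\psi_j)\wedge{\bf g}'(\psi_j)\bigr),
\qquad\varphi_1<\cdots<\varphi_{2r}.
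\]
We may assume that all these angles are distinct. Each of the last
factors is the limit of
$\epsilon^{-1}{\bf g}(\psi_j)\wedge{\bf g}(\psi_j+\epsilon)$ as
$\epsilon\downarrow0$. Moving such a pair to its place among the other
angles is an even permutation. So the integrand is nonnegative by
(\ref{KMG}).
\eop

\head{Theorem 4}
Consider the second initial condition.
\begin{enumerate}
\item[(a)] Admissible rates are nondecreasing in $k>0$ and satisfy
\begin{equation}
\gamma_k-\gamma_{1/2}\leq\tfrac12\left(k^2-\tfrac14\right)
(\gamma_{3/2}-\gamma_{1/2}).
\label{QUAD}
\end{equation}
\item[(b)] The rates $\gamma_k=B(k^2-\frac14)$ are admissible if $B$
is continuous on $[0,\infty)$ and $B'$ is completely monotone on
$(0,\infty)$.
\item[(c)] The rates $\gamma_k=c'-b_k/k$ $(k>0)$ are admissible if
$b_k$ is nonnegative and nonincreasing.
\end{enumerate}
In particular $\log|k|$ is admissible, and $|k|^\alpha$ with
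$\alpha>0$ is admissible if and only if $\alpha\leq2$.

\prf
(a) Monotonicity follows from (\ref{GROW}). For $N=2$ and
$\theta=\theta_1-\theta_2$ put
\[
f_k=1-\frac{\chi_{\{k,-k\}}}{2k}
=\frac1{2k}\sum_{m\in\mathbb{Z},\,|m|<k}(1-\cos m\theta).
\]
The inequality $1-\cos m\theta\leq m^2(1-\cos\theta)$ gives
$f_k\leq\frac12(k^2-\frac14)f_{3/2}$. By (\ref{FLOW}),
$\mu_\tau(f_k)=1-\e^{-2(\gamma_k-\gamma_{1/2})\tau}$. Dividing by
$\tau$ and letting $\tau\to0$ yields (\ref{QUAD}).

(b) Let $t_1>\cdots>t_r>t_{r+1}=0$ and $c_j>0$. Start from the zero
sequence and apply Lemma 2 with $(c,t)=(c_j,t_j-t_{j+1})$ for
$j=1,\ldots,r$. This shows that $k\sum_jc_j\e^{-t_jk^2}$ is good, so
it defines a probability measure by Lemma 1. Under our hypothesis,
$\e^{-2\tau(B(u)-B(0))}$ is the Laplace transform of a probability
measure $\sigma_\tau$ on $[0,\infty)$\cite{SSV}. Hence
\[
a_k(\tau)\propto k\int\e^{-t(k^2-1/4)}\,\sigma_\tau(\dd t).
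\]
It remains to approximate $\sigma_\tau$ weakly by probability measures
with finite support in $(0,\infty)$.

(c) We may take $c'=0$. Then $a_k(\tau)=k+a'_k$, where
$a'_k=\sum_{r\geq1}(2\tau b_k)^rk^{1-r}/r!$ is nonnegative and
nonincreasing. The truncations of $a'$ are good by Section 2.2. Apply
Lemma 2 with $c=1$ and then Lemma 1, let $t\to0$, and remove the
truncation.

The last assertion follows from (\ref{QUAD}) and from (b) with
$B(u)=\frac12\log(u+\frac14)$ and $B(u)=(u+\frac14)^{\alpha/2}$.
\eop

\subsection{The Analogue of Antisymmetric Hermitian Initial Condition}
An irreducible representation of $U(N)$ has a one dimensional space of
$SO(N)$ invariants if all the components of its highest weight have
the same parity, and has no invariants otherwise (see Section 12.3 of
Ref.\cite{GW}). Let us call $K$ {\em alternating} if every
$k_j-k_{j+1}$ is odd. For the third initial condition we thus have
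\begin{equation}
\mu(\chi_K)=\begin{cases}1,&K\ \mbox{alternating},\\
0,&\mbox{otherwise}.\end{cases}
\label{SON}
\end{equation}

\head{Theorem 5}
For either parity, the rates are admissible for the third initial
condition if and only if $\gamma_k=ck^2+c'$ with $c\geq0$.

\prf
Such rates give Dyson's process with a rescaled time, so they are
admissible. For the converse, put $y=\prod_j\e^{i\theta_j}$ and
$p_m=\sum_j\e^{im\theta_j}$. Multiplication of $\chi_K$ by $y$ adds
$1$ to every element of $K$. Also
$p_m\chi_K=\sum_r\chi_{K(r,m)}$, where $K(r,m)$ is the sequence
$(k_1,\ldots,k_N)$ with $k_r$ replaced by $k_r+m$, and (\ref{CHI}) is
used for sequences in any order.

Since $y=1$ on the support of $\mu$, the limit
\[
\Lambda(f)=\lim_{\tau\to0}\tau^{-1}\mu_\tau(|1-y|^2f)
\]
exists. For admissible rates $\Lambda$ is a finite positive measure.
From (\ref{SEMI}) and (\ref{SON}) we find
\begin{equation}
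\Lambda(\chi_K)=\mu(\chi_K)\sum_{j=1}^Nb(k_j),\qquad
b(k)=\gamma_{k+1}-2\gamma_k+\gamma_{k-1}.
\label{LAMBDA}
\end{equation}
We shall show that $d(k)=b(k+2)-b(k)$ vanishes.

Fix an alternating $K$ and put
$u_m=\Lambda((p_{m-2}\,y^2-p_m)\chi_K)$. For even $m$ with $|m|$
large, (\ref{LAMBDA}) gives
\begin{equation}
u_m=\sum_{r=1}^N\mu(\chi_{K(r,m)})\sum_{j\neq r}d(k_j).
\end{equation}
For $1<r<N$ the coefficient $\mu(\chi_{K(r,m)})$ is zero, since
$k_{r-1}$ and $k_{r+1}$ become neighbors. For $m>0$ the coefficients
with $r=1$ and $r=N$ are $1$ and $-1$ if $N$ is even, and $1$ and $0$
if $N$ is odd. For $m<0$ these two values are exchanged. Consequently,
for all large even $m$,
\begin{equation}
u_m-u_{-m}=\kappa\,(d(k_N)-d(k_1)),
\label{JUMP}
\end{equation}
with $\kappa=2$ for $N$ even and $\kappa=1$ for $N$ odd. On the other
hand,
\[
\sum_{l=1}^L\frac{u_{2l}-u_{-2l}}l
=2i\int\sum_{j=1}^N\Bigl(\sum_{l=1}^L\frac{\sin2l\theta_j}l\Bigr)
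(\e^{-2i\theta_j}y^2-1)\,\chi_K\,\dd\Lambda
\]
is bounded in $L$, because the inner sums are uniformly
bounded\cite{ZYG}. So (\ref{JUMP}) must vanish. We conclude that
$d(k)=d(k')$ whenever $k-k'\in\{N-1,N+1,\ldots\}$.

It follows that $d$ is constant if $N$ is even, and has period $2$ if
$N$ is odd. Since $b$ is even, $d(-k-2)=-d(k)$. In both cases this
forces $d=0$, so that $b$ has period $2$.

For $N$ even, $b(-\frac12)=b(\frac12)$ shows that $b$ is constant, and
its value is $\Lambda(1)/N\geq0$. For $N$ odd, write
$b(k)=b_0+(-1)^kb_1$. Then
\[
\Lambda(1)=Nb_0+(-1)^nb_1,\qquad\Lambda(y)=Nb_0-(-1)^nb_1,
\]
and $|\Lambda(y)|\leq\Lambda(1)$ gives $b_0\geq0$ and
$(-1)^nb_1\geq0$. Taking $N=3$ and $N=5$ we obtain $b_1=0$. Thus for
either parity $\gamma$ is an even sequence with a constant nonnegative
second difference, as required.
\eop

\subsection{Two Time Distributions}
The following result is in keeping with the known connection between
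positivity of the Karlin--McGregor determinants and continuity of
paths\cite{KM}.

\head{Theorem 6}
Fix any of the three initial conditions and a parity (even for the
second). The inequality $\mu_{\tau_1,\tau_2}(f,h)\geq0$ holds for all
nonnegative $f,h$, all $0<\tau_1<\tau_2$ and all $N\geq2$ of that
parity if and only if $\gamma_k=ck^2+c'$ with $c\geq0$.

\prf
Sufficiency again follows from Dyson's process. For necessity, let
$\tau_1\to0$ with $t=\tau_2-\tau_1$ fixed. Then $\mu(f\,T_th)\geq0$
for all nonnegative $f$ and $h$, so $T_th\geq0$ on the support of
$\mu$. In all three cases the support contains the point $\theta=0$.
Hence $h\mapsto(T_th)(0)$ defines a conjugation invariant probability
measure on $U(N)$. By Schur's lemma, convolution with this measure
multiplies $\chi_K$ by $(T_t\chi_K)(0)/\chi_K(0)$, so it coincides
with $T_t$. Therefore $T_t$ preserves nonnegativity. The rates are
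then admissible for the third initial condition, and Theorem 5
applies.
\eop

\section{The Case $\gamma_k=\log|k|$ and the Limit $N\to\infty$}
In this section $N$ is even.

\subsection{Finite $N$}
With $\gamma_k=\log|k|$, the second initial condition evolves into
$\nu_a$ with
\begin{equation}
a_k=k^{-s},\qquad s=2\tau-1.
\label{POWER}
\end{equation}
By Theorem 4 this is a probability measure for every $s\geq-1$. The
range cannot be extended for $N=2$, because
$|\chi_{\{k,-k\}}|\leq2k$ requires $(2k)^{-s}\leq2k$.

The family passes through four classical ensembles. At $\tau=0$ it is
the circular symplectic ensemble with doubled eigenvalues. At
$\tau=\frac12$ it is the superposition of two independent circular
unitary ensembles of size $n$, because the space of $U(n)\times U(n)$
invariants in the representation $K$ has dimension $1$ for symmetric
$K$ and $0$ otherwise\cite{GW}. At $\tau=1$ it is the circular
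orthogonal ensemble, by (\ref{INIT}). As $\tau\to\infty$ it tends to
the circular unitary ensemble, by (\ref{NU}).

Let us write down the correlation functions. For a positive and
rapidly decreasing sequence $a$, $\nu_a$ is the equal time
distribution at $\tau=1$ for the first initial condition with
$\e^{-2\gamma_k}\propto ka_k$. The result of Ref.\cite{NF} (Sections
2.4, 3.1 and 4.1, with a single time) then gives the $m$ level
correlation function as
\begin{equation}
\rho_m={\rm Tdet}\begin{bmatrix}S_{jl}&I_{jl}\\
D_{jl}&S_{jl}\end{bmatrix}_{j,l=1,\ldots,m}
=\Pf\begin{bmatrix}D_{jl}&S_{jl}\\
-S_{jl}&-I_{jl}\end{bmatrix}_{j,l=1,\ldots,m}.
\label{RHO}
\end{equation}
Here Tdet is the quaternion determinant,
$S_{jl}=S(\theta_j-\theta_l)$ and similarly for $D$ and $I$, with
\begin{equation}
\begin{gathered}
S(\theta)=\frac1\pi\sum_{0<k<N/2}\cos k\theta,\qquad
D(\theta)=\frac1\pi\sum_{0<k<N/2}\frac{\sin k\theta}{a_k},\\
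I(\theta)=\frac1\pi\sum_{k>N/2}a_k\sin k\theta.
\end{gathered}
\label{SDI}
\end{equation}
We have rescaled $D$ and $I$ by reciprocal constants, which does not
change (\ref{RHO}). By continuity and Lemma 1, the formula also holds
for nonnegative sequences with $a_{K_0}>0$ and finitely many nonzero
terms.

\subsection{The Limit $N\to\infty$}
\head{Theorem 7}
Let $a(u)$ be a positive nonincreasing function on $(0,\infty)$ with
$\int_1^\infty a(u)\,\dd u/u<\infty$. Then there is a translation
invariant point process on the real line whose correlation functions
are given by (\ref{RHO}), with
\begin{equation}
S(x)=\frac{\sin\pi x}{\pi x},\quad
D(x)=\int_0^1\frac{\sin\pi ux}{a(u)}\,\dd u,\quad
I(x)=\int_1^\infty a(u)\sin\pi ux\,\dd u,
\label{BULK}
\end{equation}
the last integral being improper.

\prf
Fix an integer $R>1$. Put $a_k=a(2k/N)$ for $2k/N<R$ and $a_k=0$
otherwise. By Section 2.2 and Lemma 1, $\nu_a$ is a rotation invariant
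probability measure. Set $\theta=2\pi x/N$ and extend the
configuration periodically. After multiplication by $2\pi/N$, the
expressions (\ref{SDI}) are Riemann sums. As $N\to\infty$ they
converge locally uniformly to (\ref{BULK}), with $I$ replaced by the
integral $I_R$ over $1<u<R$.

The second mean value theorem bounds
$|\int_{u_1}^{u_2}a(u)\sin\pi ux\,\dd u|$ by $a(u_1)/|x|$. Since
$a(u)\to0$, it follows that $I_R\to I$ pointwise. It also follows that
$|I_R(x)|\leq a(1)$ for $|x|\geq1$, and that
\[
|I_R(x)|\leq\int_1^{1/|x|}a(u)\,\dd u+\frac{a(1/|x|)}{|x|},
\qquad 0<|x|<1.
\]
The integral of the right hand side over $0<x<1$ equals
$2\int_1^\infty a(u)\,\dd u/u$. In each term of the Pfaffian
(\ref{RHO}), each variable occurs in at most one factor $I$. By
dominated convergence, the correlation functions converge in
$L^1_{\rm loc}$ as $R\to\infty$.

We can thus choose a sequence of pairs $(N,R)$ along which all the
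correlation functions converge in $L^1_{\rm loc}$ to the stated
limits. The corresponding processes are translation invariant with
unit density, so a subsequence converges in distribution. Every moment
of the number of points in a bounded set is bounded along the
sequence. By uniform integrability, the limit process has the limiting
correlation functions.
\eop

For the family (\ref{POWER}) with $0<s<2$ we take $a(u)=u^{-s}$. As
$x\downarrow0$,
\[
D(x)\sim\frac{\pi x}{s+2},\qquad
I(x)=x^{s-1}\int_x^\infty u^{-s}\sin\pi u\,\dd u
\sim\frac{\pi^s\,x^{s-1}}{2\Gamma(s)\sin(\pi s/2)}.
\]
The two level correlation function therefore satisfies
\begin{equation}
\rho_2(x)=1-S(x)^2+D(x)I(x)\sim
\frac{\pi^{s+1}}{2(s+2)\Gamma(s)\sin(\pi s/2)}\,|x|^s,\qquad x\to0.
\end{equation}
Thus the level repulsion exponent is $s$. For $s=1$ we recover the
behavior $\pi^2|x|/6$ of the orthogonal ensembles.

\section{Conclusion}
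For unit weight and even rates, we have examined when the model of
Nagao and Forrester gives probability distributions for all times and
all $N$ of a given parity. For the symmetric unitary initial condition
the equal time distributions are nonnegative exactly for nondecreasing
rates. For the third initial condition, and for the two time
distributions in all three cases, only Dyson's rates are possible, up
to a nonnegative factor and an additive constant. The reason for the
first result is that a sine series with monotone coefficients can be
expressed through squared Euclidean distances, to which the extension
of Ptolemy's inequality applies.

For the self-dual quaternion unitary initial condition, Theorem 4
settles the power laws, but we have not found a condition which is
both necessary and sufficient for general rates. We have also not
treated nonconstant weight functions, or the classification at a
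single fixed value of $N$.

\begin{thebibliography}{99}
\bibitem{DYB} F.J. Dyson, J. Math. Phys. {\bf 3} (1962) 1191.
\bibitem{DYC} F.J. Dyson, J. Math. Phys. {\bf 3} (1962) 140.
\bibitem{NF} T. Nagao and P.J. Forrester, {\it Dynamical correlations
for circular ensembles of random matrices}, Nucl. Phys. B {\bf 660}
(2003) 557.
\bibitem{DYQ} F.J. Dyson, Commun. Math. Phys. {\bf 19} (1970) 235.
\bibitem{PS} A. Pandey and P. Shukla, J. Phys. A {\bf 24} (1991) 3907.
\bibitem{KM} S. Karlin and J. McGregor, Pacific J. Math. {\bf 9}
(1959) 1141.
\bibitem{DB} N.G. de Bruijn, J. Indian Math. Soc. {\bf 19} (1955) 133.
\bibitem{FS} P.J. Forrester and C.D. Sinclair, {\it A generalized
plasma and interpolation between classical random matrix ensembles},
arXiv:1012.0597.
\bibitem{SS} C. Shum and C.D. Sinclair, {\it A solvable two-charge
ensemble on the circle}, arXiv:1404.5290.
\bibitem{KAR} V. Kargin, {\it On Pfaffian random point fields},
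arXiv:1210.6603.
\bibitem{JOH} W. Johnson, {\it Pfaffian positivity for convex kernels
and optimal matching bounds}, arXiv:2610.24371.
\bibitem{OKA} S. Okada, J. Algebra {\bf 205} (1998) 337.
\bibitem{IOTZ} M. Ishikawa, S. Okada, H. Tagawa and J. Zeng,
{\it Generalizations of Cauchy's determinant and Schur's Pfaffian},
arXiv:math/0411280.
\bibitem{OS} A. Ostrowski and H. Schneider, J. Math. Anal. Appl.
{\bf 4} (1962) 72.
\bibitem{ZYG} A. Zygmund, {\it Trigonometric Series}, 2nd edition
(Cambridge University Press, 1959).
\bibitem{SSV} R.L. Schilling, R. Song and Z. Vondra\v{c}ek,
{\it Bernstein Functions: Theory and Applications}, 2nd edition
(de Gruyter, 2012), Chapters 3 and 5.
\bibitem{GW} R. Goodman and N.R. Wallach, {\it Symmetry,
Representations, and Invariants} (Springer, 2009).
\end{thebibliography}

\end{document}
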